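# Dimension Reduction for Vectorial Quadratic Equations by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok proved that a system of $k$ real vectorial quadratic equations which is solvable in some Euclidean space is solvable in dimension $d=\lfloor(\sqrt{8k+1}-1)/2\rfloor$, and that from this dimension on the associated quadratic map sends the unit ball to a convex set. We derive both theorems from one short lemma. The proof simplifies the standard rank reduction argument. It keeps the dimension count of that argument, but needs no Gram matrices, ranks, extreme points, or spectral theorem. Its only other ingredients are completing the square and the existence of a maximum on the unit sphere.

## 1. Introduction. Statement of Results

Consider a framework of $k$ bars in a Euclidean space of large dimension. How far can the dimension be lowered if no bar may change its length? Barvinok [3] showed that about $\sqrt{2k}$ dimensions always suffice, whatever the number of joints. His result applies to arbitrary linear conditions on inner products.

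**(1.1) Vectorial Quadratic Maps.** Fix positive integers $n,k$ and vectors $c_{ij}=c_{ji}\in\mathbb R^k$, $1\le i,j\le n$. Let $\mathbb R^{n\times m}$ be the space of tuples $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^m$. For every $m$ and every $v\in\mathbb R^{n\times m}$ put

$$\mathbf q(v)=\sum_{i,j}\langle v_i,v_j\rangle\,c_{ij}\in\mathbb R^k,\qquad \|v\|^2=\sum_i\langle v_i,v_i\rangle .$$

For $a\in\mathbb R^k$, the condition $\mathbf q(v)=a$ is the general system of $k$ *vectorial quadratic equations* in the sense of [3].

We prove the following two results, which are Theorems 1.3 and 1.5 of [3].

**(1.2) Theorem.** *If $\mathbf q(v)=a$ has a solution in $\mathbb R^{n\times m}$ for some $m$, then it has one in $\mathbb R^{n\times d}$, where*

$$d=\left\lfloor\frac{\sqrt{8k+1}-1}{2}\right\rfloor .$$

**(1.3) Theorem.** *If $(d+1)(d+2)/2>k$, then $\mathbf q$ maps the ball $\mathbf B=\{v\in\mathbb R^{n\times d}:\|v\|\le1\}$ onto a convex set.*

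For frameworks, take the coordinates of $\mathbf q(v)$ to be the squared lengths $\|v_i-v_j\|^2$ of the bars.

**(1.4) Earlier Proofs.** The proof in [3] uses semidefinite duality, the stratification of symmetric matrices by rank, and Sard's lemma. The simplest earlier proof known to us is the rank reduction argument associated with Pataki [9], which is presented in [7, Chapter 2]. See also [4, Section II.13] and, for graphs, [1]. It runs as follows.

- (a) Rewrite the system as linear equations $\operatorname{Tr}(Q_lX)=a_l$ for the positive semidefinite Gram matrix $X$.
- (b) Factor $X=VV^t$, where $V$ has $r=\operatorname{rank}X$ columns.
- (c) If $r(r+1)/2>k$, find a symmetric $\Delta\ne0$ with $\operatorname{Tr}(V^tQ_lV\Delta)=0$ for all $l$.
- (d) Take an eigenvalue $\lambda$ of $\Delta$ of largest modulus. By the spectral theorem, $V(I-\Delta/\lambda)V^t$ is a positive semidefinite solution of smaller rank. Return to (b).
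- (e) Factor the final matrix to recover vectors.

Below we hold the vectors fixed and change the inner product of the space that contains them. Steps (a) and (b) then disappear, step (d) becomes a choice of scale, and step (e) is done on the spot by completing the square. A choice of sign controls the norm and so gives Theorem 1.3 as well.

The gain is in the number of steps and in the prerequisites; we do not claim a new underlying mechanism. The count (c), and the idea of perturbing until degeneration occurs, are taken from the argument above. Linear maps that preserve the lengths of bars are familiar in rigidity theory through Connelly's "conics at infinity" (see [5, Proposition 1.4]), and they have been used to lower the dimension of frameworks (see [8, Proposition 4.1] for the periodic case). Closely related results on multiple eigenvalues and numerical ranges, going back to a theorem of Bohnenblust, appear in [6] and [2].

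Section 2 contains the reduction step. In Section 3 we deduce the theorems.

## 2. The Idea of the Proof. Changing the Inner Product

We first recall Lagrange's method of completing the square. The zero form counts as a linear form.

**(2.1) Lemma.** *A nonnegative quadratic form $g$ on $\mathbb R^m$ is a sum of $m$ squares of linear forms. If $g(u)=0$ for some $u\ne0$, then $m-1$ squares suffice.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Choose linear coordinates $(t,y)\in\mathbb R\times\mathbb R^{m-1}$, with $u=(1,0)$ if $u$ is given, and write

$$g=\alpha t^2+2t\,\ell(y)+h(y),\qquad \alpha\ge0 .$$

If $\alpha=0$, as happens when $u$ is given, then $g\ge0$ forces $\ell=0$. Thus $g=h$ is a sum of $m-1$ squares. If $\alpha>0$, then

$$g=\frac{(\alpha t+\ell)^2}{\alpha}+\Big(h-\frac{\ell^2}{\alpha}\Big).$$

The second term is a form in $y$. It is nonnegative, being the value of $g$ at $t=-\ell(y)/\alpha$, and so it is a sum of $m-1$ squares. $\square$

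Here is the reduction step.

**(2.2) Lemma.** *Let $m(m+1)/2>k$. For every $v\in\mathbb R^{n\times m}$ there is a $w\in\mathbb R^{n\times(m-1)}$ with $\mathbf q(w)=\mathbf q(v)$ and $\|w\|\le\|v\|$.*

*Proof.* The symmetric bilinear forms on $\mathbb R^m$ make up a space of dimension $m(m+1)/2>k$. Hence one of them, $\beta\ne0$, satisfies the $k$ linear equations

$$\sum_{i,j}\beta(v_i,v_j)\,c_{ij}=0 .$$

Choose the sign of $\beta$ so that $s=\sum_i\beta(v_i,v_i)\ge0$ and $\beta(x,x)>0$ for some $x$. (If $s\neq0$, the first condition implies the second. If $s=0$, either sign meets the first.) Scale $\beta$ so that the maximum of $\beta(x,x)$ on the unit sphere is $1$.

Now $\langle x,x\rangle-\beta(x,x)$ is nonnegative and vanishes at a unit vector. By Lemma 2.1 it equals $\|Ax\|^2$ for a linear map $A:\mathbb R^m\to\mathbb R^{m-1}$. By polarization,

$$\langle Ax,Ay\rangle=\langle x,y\rangle-\beta(x,y). \tag{2.2.1}$$

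For $w_i=Av_i$ this gives $\mathbf q(w)=\mathbf q(v)$ and $\|w\|^2=\|v\|^2-s\le\|v\|^2$. $\square$

## 3. Proofs and Concluding Remarks

*Proof of Theorem 1.2.* The number $d$ is the largest integer with $d(d+1)/2\le k$. While $m>d$, Lemma 2.2 lowers the dimension of a solution by one. If $m<d$, append zero coordinates. $\square$

*Proof of Theorem 1.3.* Let $u,v\in\mathbf B$ and $0\le t\le1$. Form the usual direct sum

$$z_i=\big(\sqrt t\,u_i,\ \sqrt{1-t}\,v_i\big)\in\mathbb R^{2d}.$$

Then $\|z\|\le1$ and $\mathbf q(z)=t\,\mathbf q(u)+(1-t)\,\mathbf q(v)$. Applying Lemma 2.2 for $m=2d,\,2d-1,\dots,d+1$ turns $z$ into a point of $\mathbf B$ with the same image. $\square$

The remarks below are not needed for the proofs.

**(3.1) The Matrix Formulation.** Theorem 1.2 is often stated for matrices, as in [3, (2.2)]: if $\sum_{i,j}x_{ij}c_{ij}=a$ has a positive semidefinite solution $X=(x_{ij})$, then it has one of rank at most $d$. To deduce this, apply Lemma 2.1 to the form $\langle Xx,x\rangle$. We get $x_{ij}=\langle Ae_i,Ae_j\rangle$, where $A$ is a linear map and $e_1,\dots,e_n$ is the standard basis. Now apply Theorem 1.2 to $v_i=Ae_i$ and take the Gram matrix of the result.

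**(3.2) The Identity (2.2.1) Is Implicit in Every Proof.** Apart from the dimension count, our argument consists of establishing (2.2.1) for a suitable multiple of a given form $\beta\ne0$. This statement is itself a special case of Theorem 1.2.

Indeed, let $n=m\ge2$ and $k=m(m+1)/2-1$, so that $d=m-1$. Choose the $c_{ij}$ so that the kernel of the map $X\mapsto\sum x_{ij}c_{ij}$ on symmetric matrices is spanned by $(\beta(e_i,e_j))$. Theorem 1.2 gives $w\in\mathbb R^{n\times(m-1)}$ with $\mathbf q(w)=\mathbf q(e_1,\dots,e_m)$. This means that, for some real $t$,

$$\langle w_i,w_j\rangle=\langle e_i,e_j\rangle-t\,\beta(e_i,e_j)\qquad\text{for all } i,j .$$

Here $t\neq 0$, since $\mathbb R^{m-1}$ does not contain $m$ orthonormal vectors. With $Ae_i=w_i$ we obtain (2.2.1) for $t\beta$.
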